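# Multiproduct Dynamic Pricing with Demand Learning in the Presence of Fully Adversarial Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices a fixed number $n$ of products for $T$ periods, and an adaptive adversary chooses every period's demand function. Chen and Wang (2022) asked whether $\widetilde O(\sqrt T)$ regret against the best fixed price in hindsight is attainable in such a setting. They also asked whether outlier-robust pricing extends to network revenue management. We answer both questions.

Without inventory constraints, the answer depends on where one imposes the standard assumptions: smooth invertible demand and revenue strongly concave in demand, with known constants. If they hold in each period and the constants are loose enough, the minimax regret is $\widetilde\Theta(T^{(n+2)/(n+4)})$. If they hold for the running average of demand, up to an unknown cumulative error $C$, we attain $\widetilde O(\sqrt T+C)$ with no further shape condition on any period. With bid prices, the same policy has regret $\widetilde O(\sqrt T+\varepsilon T)$ against the fluid benchmark in network revenue management, under standard typical demand and an unknown outlier fraction $\varepsilon$.

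If the running revenue is merely concave in price, the minimax exponent lies between $n(n+1)/(n^2+4n-1)$ and $n/(n+1)$. Square-root regret is then possible for one product and impossible for two.

**Keywords:** dynamic pricing • adversarial bandits • network revenue management • regret analysis

## 1. Introduction

Most pricing policies that learn demand assume that one demand function governs the whole horizon. Chen and Wang (2022) relaxed this assumption for a single product. They allowed $\varepsilon T$ arbitrary outlier periods and obtained regret $\widetilde O(\sqrt T+\varepsilon T)$ without knowing $\varepsilon$.

They left two problems open. One is the fully adversarial setting, which has no typical customer and uses the best fixed price in hindsight as the benchmark. The other is network revenue management, where several products share resources. Bandit convex optimization does not settle either problem, because revenue is assumed concave in demand while the seller controls price.

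Some assumption is needed for the first problem, since unrestricted customers force regret $\Omega(T^{2/3})$ even for one product (Kleinberg and Leighton 2003). In a stationary market, it makes no difference whether the standard assumptions describe each period or the market so far. Against an adversary these are different models, and we determine the minimax rate of both.

Our main positive result concerns the market so far. Suppose that, at every time, the cumulative expected revenue is within $C$ of a smooth function that falls off quadratically from its maximum. We obtain regret $\widetilde O(\sqrt T+C)$ without knowing $C$. Individual periods may have discontinuous, multimodal revenue, and the best price may move across the price range.

The difficulty is that the seller cannot sample the past. When the best price moves, its new neighborhood may never have been explored finely. Our policy therefore tracks each price's *surplus*: the amount by which the seller is ahead of that price. A price with large surplus needs only coarse monitoring. We run one thread for each scale of surplus, and show that a price dropped by one thread is protected by the next.

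Two lower bounds show the limits of this result. First, imposing the standard assumptions period by period is in general worth no more than smoothness alone. Second, for $n\ge2$, plain concavity of the running revenue does not give $\sqrt T$ regret, although concavity in every period does.

**Table 1.** Regret for fixed $n$, up to logarithmic factors

| Assumption | Benchmark | Regret | Theorem |
|---|---|---|---|
| Running demand standard, up to error $C$ | Hindsight, no inventory | $\sqrt T+C$ | 1 |
| Standard typical demand, $\varepsilon T$ outliers | Fluid, resource network | $\sqrt T+\varepsilon T$ | 2 |
| Every period standard, loose constants | Hindsight, no inventory | $T^{(n+2)/(n+4)}$, tight | 3 |
| Running revenue concave in price | Hindsight, no inventory | Between $T^{n(n+1)/(n^2+4n-1)}$ and $T^{n/(n+1)}$ | 4, 5 |

These results concern rates in $T$. Our constants are large and grow at least exponentially with $n$.

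Section 2 reviews related work, and Section 3 gives the model. Section 4 develops the policy, and Section 5 adds inventory constraints. Section 6 treats the last two rows of Table 1, and Section 7 concludes. One technical proof follows the references.

## 2. Related Work

### 2.1. Dynamic Pricing Literature

For stationary nonparametric demand, $\widetilde O(\sqrt T)$ regret is known under curvature conditions (Kleinberg and Leighton 2003, Wang et al. 2014) and for regular valuations (Singla and Wang 2023). For twice-smooth multimodal revenue, the rate is $T^{3/5}$ (Wang et al. 2021).

Besbes and Zeevi (2012) introduced blind network revenue management, for which Miao and Wang (2024) obtain $\widetilde O(n^{3.25}\sqrt T)$ regret. Their dependence on $n$ is much better than ours, but their model has no outliers.

Podimata and Slivkins (2021) developed adaptive discretization against an adversary. We borrow their idea that a new cell inherits its parent's data. Their bound counts every price that is nearly optimal at some time, at Lipschitz resolution. It gives $T^{(n+2)/(n+4)}$ even for a stationary quadratic revenue function.

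### 2.2. Literature on Adversarial Corruptions

Parallel threads at geometric scales come from Lykouris et al. (2018) and were used by Chen and Wang (2022). Their threads guess the corruption level, whereas ours measure surplus. Recent work treats corrupted feedback from a single valuation (Kalupahana et al. 2026) and corrupted linear bandits with knapsacks (Wang et al. 2026). The primal-dual reduction in Section 5 follows Immorlica et al. (2019) and Castiglioni et al. (2022). Our contribution there is a primal learner that handles nonparametric demand and outliers.

### 2.3. Literature on Bandit Convex Optimization

If every period's reward is concave, regret $\widetilde O(\mathrm{poly}(n)\sqrt T)$ is attainable (Bubeck et al. 2017, Bakhtiari et al. 2026). Cheng et al. (2026) allow a budget of nonconvex perturbations, and Barakat et al. (2026) study losses that are convex under one common reparameterization. Theorem 5 shows that the $\sqrt T$ rate fails if only the partial sums are concave.

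Using negative regret to justify discarding a region goes back to Hazan and Li (2016) and Bubeck et al. (2017). Those algorithms restart, which is not available here because our assumption concerns only sums that begin in period 1.

Our finite-armed subroutine combines fixed share (Herbster and Warmuth 1998) with implicit exploration (Neu 2015). Our lower bounds use the change-of-measure argument of Auer et al. (2002). Theorem 3 follows the principle that adversarial difficulty is governed by mixtures of models (Foster et al. 2022).

## 3. Model Primitives

Prices lie in a box $\mathcal P=[\underline p,\overline p]^n\subseteq[0,1]^n$. Before period $t$, the adversary chooses a demand function $f_t$ from the history. The seller then draws $p_t$ and observes a demand vector $d_t\ge0$, with $\|d_t\|_1\le1$ and conditional mean $f_t(p_t)$. Write

$$y_t=p_t\cdot d_t,\qquad R_t(p)=p\cdot f_t(p),\qquad S_t=\sum_{s\le t}R_s .$$

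Regret through period $t$ is

$$\mathfrak R_t=\sup_{p\in\mathcal P}S_t(p)-\sum_{s\le t}y_s .$$

Asymptotic notation hides constants that depend on the model parameters, but not on $T$, $C$ or $\varepsilon$.

**Definition 1 (Standard Demand).** A demand function $f$ is *$\kappa$-standard* if:

1. its Jacobian is $\kappa$-Lipschitz, and $\kappa^{-1}\|p-p'\|\le\|f(p)-f(p')\|\le\kappa\|p-p'\|$;
2. $f(\mathcal P)$ is convex, and $r(d)=d\cdot f^{-1}(d)$ is $\kappa^{-1}$-strongly concave.

Our policy needs only the following condition on running revenue.

**Assumption 1 (Running Curvature).** *Almost surely, for each $t\le T$ there is a differentiable function $G_t$ on $\mathcal P$, with maximizer $x_t^*$, such that $\nabla G_t$ is $Mt$-Lipschitz and*

$$|S_t(x)-G_t(x)|\le C,\qquad G_t(x_t^*)-G_t(x)\ge\mu t\|x-x_t^*\|^2\qquad\text{for all }x .$$

The seller knows $\mu>0$ and $M$, but not $C$. The maximizer may lie on the boundary and may change with $t$.

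**Lemma 1.** *Let $f$ be $\kappa$-standard and let $c\in\mathbb R^n$. Then $g(p)=(p-c)\cdot f(p)$ has a $\kappa(2+\sqrt n+\|c\|)$-Lipschitz gradient. Its maximizer $p^*$ satisfies $g(p^*)-g(p)\ge\|p-p^*\|^2/(2\kappa^3)$.*

**Proof.** The first claim follows from $\nabla g=f+(Df)^\top(p-c)$. For the second, $r(d)-c\cdot d$ is strongly concave on a convex set. Hence $g(p^*)-g(p)\ge\|f(p)-f(p^*)\|^2/(2\kappa)$. □

Thus Assumption 1 holds if each $\sum_{s\le t}f_s$ is uniformly within $C$, in $\ell_1$ norm, of $t$ times a $\kappa$-standard function. That function may depend on $t$. The $\varepsilon$-contamination model is a special case with $C=\varepsilon T$. In general, $C$ bounds only the net error, so it can be small even when every period is an outlier.

## 4. Dynamic Pricing Without Inventory Constraints

This section uses only that $y_t\in[0,1]$ has conditional mean $R_t(p_t)$, where $R_t:\mathcal P\to[0,1]$ is fixed before the seller randomizes. We rescale $\mathcal P$ to $[0,1]^n$.

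### 4.1. A Multithread Surplus-Tracking Policy

The policy works on a finite candidate set $\mathcal X$. Each thread maintains disjoint *live cells* in $\mathcal X$. A cell $Q$ has a fixed representative $z_Q\in Q$ and a *score*, which estimates its surplus.

A splitting rule, specified later, refines the cells. It comes with two integers: $h$ bounds the number of cells a point passes through in one thread, and $K_0$ caps a thread's number of live cells. Set

$$J=\lceil\log_2T\rceil,\qquad K=(J+1)K_0,\qquad L=\ln(8KT^3),$$

$$u_0=160hL\sqrt{KT},\qquad \beta=\frac{u_0^2}{4KT}=(80hL)^2,\qquad \eta=\sqrt{\frac{L}{KT}} .$$

We assume $u_0\le T$ and $C\le T$, since otherwise our bounds are trivial.

**Algorithm 1 (Surplus Tracking).** Create one thread for each threshold $u\in\{u_0,2u_0,\dots,2^Ju_0\}$. Each starts from the rule's initial partition of $\mathcal X$, with zero scores. Let $\pi_1$ be uniform on $K$ *slots*. In period $t$:

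1. Each thread applies the splitting rule, and children inherit their parent's score. A thread with more than $K_0$ live cells is *shut down* and permanently drops all its cells.
2. Each new cell takes a free slot and keeps it while live. The price $z_{t,i}$ in slot $i$ is its cell's representative, or an arbitrary candidate if the slot is free.
3. A live cell $Q$ of thread $u$, in its $a$th period of life, gets probability $q_Q=\beta(u+a)/u^2$. Let $\varrho=1-\sum_Qq_Q$.
4. Draw $I_t\sim\pi_t$. Independently, with probability $q_Q$ *test* $Q$ by offering $z_Q$. With the remaining probability $\varrho$, offer $z_{t,I_t}$.
5. Let $\tilde y_t=y_t/(2\varrho)$ if no cell was tested, and $\tilde y_t=0$ otherwise. Add $2\tilde y_t-y_t\mathbf 1\{Q\text{ tested}\}/q_Q$ to the score of each live cell $Q$. *Retire* each cell whose score is at least its thread's threshold.
6. With $\Gamma_t=\sum_j\pi_t(j)e^{-\eta\hat\ell_{t,j}}$, set

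$$\hat\ell_{t,i}=\frac{(1-\tilde y_t)\mathbf 1\{I_t=i\}}{\pi_t(i)+\eta},\qquad \pi_{t+1}(i)=\Big(1-\frac1T\Big)\frac{\pi_t(i)e^{-\eta\hat\ell_{t,i}}}{\Gamma_t}+\frac1{KT}.$$

Because $\sum_Qq_Q\le K\beta(u_0^{-1}+Tu_0^{-2})\le1/2$, the policy is well defined and $\tilde y_t\in[0,1]$.

Define the baseline revenue and the surplus of $x$ by

$$v_t=\sum_i\pi_t(i)R_t(z_{t,i}),\qquad W_t(x)=\sum_{s\le t}\big(v_s-R_s(x)\big).$$

Let $\mathbb E_t$ condition on the history and on $R_t$. Then $\mathbb E_t[2\tilde y_t]=v_t$, so the score increment of $Q$ has mean $v_t-R_t(z_Q)$.

**Lemma 2.** *With probability at least $1-1/T$, all of the following hold.*

1. *For every slot $i$ and every interval of periods, $\sum_t(v_t-R_t(z_{t,i}))\ge-u_0/(20h)$.*
2. *For every cell $Q$ of thread $u$, its score increments since its creation always sum to within $u/(20h)$ of the corresponding sum of $v_t-R_t(z_Q)$.*
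3. *For every $t$, $\sum_{s\le t}y_s\ge\sum_{s\le t}\mathbb E_s[y_s]-u_0/4$.*

The proof is given after the references. We work on this event for the rest of the section.

Suppose $x$ is live in thread $u$ during period $t$. Let $\rho_s$ be the representative of its cell in period $s$, and let $Z_t(x)$ be its score after period $t$. Put $P_t(x)=\sum_{s\le t}(v_s-R_s(\rho_s))$. Since $x$ passes through at most $h$ cells, Lemma 2 gives, for $0\le s\le t$,

$$P_t(x)-P_s(x)\ge-u/20,\qquad |Z_t(x)-P_t(x)|\le u/20. \tag{1}$$

The next lemma bounds the cost of testing. It needs no assumption on demand, so it also covers threads whose thresholds are too small for the unknown $C$.

**Lemma 3.** *For every $t$, $\sum_{s\le t}y_s\ge\sum_{s\le t}v_s-u_0$.*

**Proof.** We have $v_s-\mathbb E_s[y_s]=\sum_Qq_Q(v_s-R_s(z_Q))$. Fix a cell $Q$ of thread $u$ that is live for $a$ periods up to time $t$.

Its score is below $u$ before the last of these periods and rises by at most 2 in that period. By (1), every terminal segment of its sequence $v_s-R_s(z_Q)$ sums to at most $u+2+u/10\le2u$. Each such sum is also at most $a$.

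Because $q_Q$ increases with age, summation by parts bounds the contribution of $Q$ by

$$\frac{\beta(u+a)}{u^2}\min\{a,2u\}\le\frac{3\beta a}{u_0}.$$

The lifetimes sum to at most $KT$, so the total is at most $3u_0/4$. Now apply Lemma 2(3). □

Let $u^*$ be the smallest threshold that is at least $200hC$. It exists because $C\le T$, and $u^*\le\max\{u_0,400hC\}$.

Call period $t$ *flat* if no thread $u\ge u^*$ is shut down in it, and every live cell $Q$ of such a thread satisfies, after Step 1,

$$|S_t(x)-S_t(z_Q)|\le\frac{u}{50h}\qquad\text{for all }x\in Q. \tag{2}$$

**Proposition 1.** *Suppose periods $1,\dots,t$ are flat, where $t\ge0$. Then:*

1. *$\max_{\mathcal X}S_t-\sum_{s\le t}y_s\le2u_0+40hC$.*
2. *If $t<T$ and thread $u\ge u^*$ has not retired $x$ by the end of period $t$, then $S_{t+1}(x)\ge\max_{\mathcal X}S_{t+1}-3u/2$.*

**Proof.** The case $t=0$ is immediate. Let $x$ be live in thread $u\ge u^*$ during a period $t'\le t$, and let $s\le t'$. Divide $(s,t']$ into at most $h$ stretches with a constant representative $\rho$.

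Apply (2) in the first and last periods of a stretch. This shows that the sum of $R(\rho)-R(x)$ over the stretch has absolute value at most $u/(25h)+1$. Since $h\le u/100$,

$$\big|W_{t'}(x)-W_s(x)-\big(P_{t'}(x)-P_s(x)\big)\big|\le u/20 .$$

Together with (1), this gives

$$W_{t'}(x)\ge W_s(x)-u/10,\qquad |W_{t'}(x)-Z_{t'}(x)|\le u/10. \tag{3}$$

Now fix any $x\in\mathcal X$. The largest threshold exceeds $2T$, so its thread never retires a cell. Let $u\ge u^*$ be the smallest threshold whose thread has $x$ live in period $t$.

- If $u=u^*$, then (3) with $s=0$ gives $W_t(x)\ge-u^*/10$.
- Otherwise, thread $u/2$ retired $x$ at the end of some period $s<t$. Applying (3) in that thread gives $W_s(x)\ge u/2-u/20$. Applying (3) in thread $u$ then gives $W_t(x)>0$.

Hence $W_t\ge-u^*/10$ on $\mathcal X$, and Lemma 3 proves part 1.

In part 2, $Z_t(x)<u$, so $W_t(x)\le1.1u$. For every $x'\in\mathcal X$,

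$$S_t(x')-S_t(x)=W_t(x)-W_t(x')\le1.2u .$$

One more period changes this difference by at most 1. □

### 4.2. The Regret Bound

By Proposition 1, flatness keeps live points nearly optimal. We now choose a splitting rule under which near-optimality gives flatness in the next period.

Let $N=2^H$ be the smallest power of two with $N\ge n(6+M)T$. Take $\mathcal X=\{0,1/N,\dots,(N-1)/N\}^n$, initially a single cell. A cell is a product of dyadic blocks of grid points, called its *sides*, and its representative is its smallest corner. Set

$$h=nH+1,\qquad \theta=\frac1{\lceil100hn(2+M)\rceil},\qquad K_0=\Big\lceil\frac{6H(1+\mu^{-1/2})}{\theta}\Big\rceil^n .$$

In period $t$, thread $u$ halves sides until each side, with smallest element $z$ and largest element $z'$, satisfies

$$z'-z\le\theta\,\omega(z),\qquad \omega(z)=\min\{\sqrt{u/t},\,z,\,1-z\}. \tag{4}$$

**Theorem 1.** *Under Assumption 1, Algorithm 1 with rule (4) satisfies, with probability at least $1-1/T$,*

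$$\max_{t\le T}\mathfrak R_t=O\big(\sqrt T\log^{n+5/2}T+C\log T\big).$$

**Proof.** The values of $G_t$ lie in an interval of length $3T$. Taking a step of length $1/2$ in coordinate $i$ and using smoothness gives $|\partial_iG_t|\le(6+M)T$. Therefore

$$G_t(x_t^*)\le\max_{\mathcal X}G_t+1. \tag{5}$$

We show by induction that every period is flat. Suppose periods $1,\dots,t-1$ are flat, and fix $u\ge u^*$. By Proposition 1(2) and (5), every live point $x$ satisfies

$$G_t(x_t^*)-G_t(x)\le3u/2+2C+1\le2u. \tag{6}$$

*The thread is not shut down.* By (6), all live points are within $\sqrt{2u/(\mu t)}$ of $x_t^*$. Consider a side with $2^k$ points and smallest element $z$. Put $w=2^k/N$, so that $z$ is a multiple of $w$.

The full side violates (4), so $k<H$ and this side has a parent. The parent violated (4) when it was split, and it still does because (4) tightens with time. Its smallest element $z_0\in\{z,z-w\}$ therefore has $\omega(z_0)<2w/\theta$. There are two cases.

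- If $\min\{z_0,1-z_0\}<2w/\theta$, there are at most $5/\theta$ choices of $z$.
- Otherwise $w>\theta\sqrt{u/t}/2$. Since $z$ is a coordinate of a live point, there are at most $1+6/(\theta\sqrt\mu)$ choices.

Summing over $k$ and multiplying over coordinates gives at most $K_0$ cells.

*The cells satisfy (2).* Let $z$ represent a live cell, and put $\omega_i=\omega(z_i)$. Both points $z\pm\omega_ie_i$ lie in the cube. Smoothness and (6) imply

$$\omega_i|\partial_iG_t(z)|\le2u+Mt\omega_i^2/2\le(2+M/2)u .$$

Every $x$ in the cell has $|x_i-z_i|\le\theta\omega_i$. Hence

$$|G_t(x)-G_t(z)|\le n\theta(2+M/2)u+n\theta^2Mu/2\le\frac u{100h}.$$

Adding $2C\le u/(100h)$ proves (2) and completes the induction.

Proposition 1(1) and (5) now give $\mathfrak R_t\le2u_0+40hC+2C+1$. Finally, $h,L=O(\log T)$ and $K=O(\log^{2n+1}T)$. □

**Remark 1.** Neither term can be removed. The $\sqrt T$ term is necessary already for stationary demand (Kleinberg and Leighton 2003). For the other term, take a standard typical demand with an interior optimal price. Let the last $C$ customers buy only at one secret price vector, drawn uniformly within $T^{-1/2}$ of that optimum. Almost surely the policy never offers this vector, which beats it by $\Omega(C)-O(1)$ in expectation.

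## 5. Network Revenue Management with Outlier Customers

There are now $m$ resources, with initial inventory $Tb$ for some $b\in(0,1]^m$. Demand $d$ consumes $Ad$, where $A\in[0,1]^{m\times n}$. The seller may stop selling at any time.

In all but at most $\varepsilon T$ adaptively chosen periods, $f_t$ equals an unknown $\kappa$-standard function $f_0$. The remaining periods are arbitrary. The benchmark is $Tr^*$, where

$$r^*=\max\{p\cdot f_0(p):p\in\mathcal P,\ Af_0(p)\le b\},$$

and we assume this fluid problem is feasible.

**Algorithm 2 (Surplus Tracking with Bid Prices).** Let $\Lambda=\{\lambda\ge0:b\cdot\lambda\le1\}$, $\nu=1/\min_jb_j$ and $\lambda_1=0$. While every resource has at least one unit left:

1. Offer the price chosen by Algorithm 1 with rule (4).
2. Return to it the reward $(p_t\cdot d_t-\lambda_t\cdot Ad_t+\nu)/(1+\nu)\in[0,1]$.
3. Let $\lambda_{t+1}$ be the projection of $\lambda_t+(Ad_t-b)/\sqrt T$ onto $\Lambda$.

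The bid prices can change the reward function in every period, so Algorithm 1 faces an adversarial problem even when $\varepsilon=0$.

**Theorem 2.** *Given $\kappa$ but not $\varepsilon$, Algorithm 2 earns expected revenue at least*

$$Tr^*-O\big(\sqrt T\log^{n+5/2}T+\varepsilon T\log T\big).$$

**Proof.** Let $\tau$ be the last selling period. For the analysis, continue past $\tau$ with typical customers and unlimited inventory. Let $\bar\lambda_t$ be the average of $\lambda_1,\dots,\lambda_t$. The running mean reward given to Algorithm 1 is within $\varepsilon T$ of

$$\frac{t}{1+\nu}\Big((p-A^\top\bar\lambda_t)\cdot f_0(p)+\nu\Big).$$

Since $\|A^\top\bar\lambda_t\|\le\nu\sqrt n$, Lemma 1 verifies Assumption 1 with $C=\varepsilon T$ and known $\mu,M$.

Apply Theorem 1 at time $\tau$, comparing with the fluid-optimal price. With probability at least $1-1/T$,

$$\sum_{t\le\tau}p_t\cdot d_t\ge\tau r^*+\sum_{t\le\tau}\lambda_t\cdot(Ad_t-b)-O\big(\sqrt T\log^{n+5/2}T+\varepsilon T\log T\big).$$

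The regret bound for projected online gradient ascent (Zinkevich 2003) gives, for every $\lambda\in\Lambda$,

$$\sum_{t\le\tau}\lambda_t\cdot(Ad_t-b)\ge\lambda\cdot\sum_{t\le\tau}(Ad_t-b)-O(\sqrt T).$$

If $\tau=T$, take $\lambda=0$. Otherwise more than $Tb_j-1$ units of some resource $j$ have been used. For $\lambda=e_j/b_j$, the first term on the right is at least $T-\tau-\nu\ge(T-\tau)r^*-\nu$. The failure event costs at most 1 in expectation. □

The bound matches the $\Omega(\sqrt T+\varepsilon T)$ lower bound of Chen and Wang (2022, Theorem 5) up to logarithmic factors. It needs no counterpart of their conditions that $\varepsilon\le T^{-\alpha}$ and that the clearance and revenue-maximizing prices differ.

## 6. Lower Bounds and the Role of Assumption 1

We return to the model without inventory. In both lower bounds, each customer buys at most one unit of one product.

If two instances have outcome probabilities that are bounded below and differ by $O(\Delta)$ at the offered price, that period contributes $O(\Delta^2)$ to their Kullback-Leibler divergence. These contributions add by the chain rule.

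**Lemma 4.** *For $j$ in a finite set, let $\mathbb P_j^0,\mathbb P_j$ be probability laws and let $N_j\in[0,T']$ be a random variable. Suppose that, on average over $j$, $\mathrm{KL}(\mathbb P_j^0\|\mathbb P_j)\le1/8$ and $\mathbb E_j^0N_j\le T'/4$. Then $\mathbb E_jN_j\le T'/2$ for some $j$.*

**Proof.** By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. □

### 6.1. Standard Demand in Every Period

**Theorem 3.** *Let $\mathcal P=[0,1]^n$, and suppose every $f_t$ is $\kappa$-standard. Expected regret $\widetilde O(T^{(n+2)/(n+4)})$ is attainable. If $\kappa$ exceeds a constant depending only on $n$, every policy has worst-case expected regret $\Omega(T^{(n+2)/(n+4)})$.*

**Proof.** *Upper bound.* Use the grid $\{0,1/k,\dots,1\}^n$ with $k=\lceil T^{1/(n+4)}\rceil$. Round a maximizer of $S_T$ within the smallest face containing it. The gradient along that face vanishes, so Lemma 1 bounds the rounding loss by $O(T/k^2)$. Put the grid points in fixed slots and run Algorithm 1 without cells. Lemma 2 with $h=1$ gives regret $\widetilde O(\sqrt{k^nT})$ against the grid.

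*Two standard curves with a degenerate mixture.* For scalar $p$, let $v=p-1/2$ and define

$$\frac1{g(p)}=8p+\frac{16v^4}{1-p}.$$

The function $g$ extends smoothly to $[0,1]$, with $g(0)=1$, $g(1)=0$ and $g'(1)=-1$. Moreover, $(1/g)'(0)=1$ and

$$(1/g)''=\frac{32v^2}{1-p}\Big(2+\Big(2+\frac v{1-p}\Big)^2\Big).$$

Thus $g'<0$ everywhere. Also $pg(p)\le1/8$, and the difference vanishes to fourth order at $1/2$.

For a curve $f$ with $f'<0$, we have $r''(f(p))=\mathcal Q(f)/f'^3$, where $\mathcal Q(f)=2f'^2-ff''=f^3(1/f)''$. Hence $\mathcal Q(g)>0$ except at $1/2$, where it vanishes.

Let $\psi$ be smooth, supported in $(0,1)$, and equal to $g^2v$ near $1/2$. Near $1/2$, direct differentiation gives

$$\mathcal Q(g\pm\epsilon\psi)=(1\pm3\epsilon gv)\,\mathcal Q(g)+\epsilon^2\mathcal Q(\psi).$$

Since $\mathcal Q(\psi)(1/2)>0$, this is positive on a fixed neighborhood of $1/2$ for all small $\epsilon>0$. Outside that neighborhood, positivity for small $\epsilon$ follows by continuity.

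Fix such an $\epsilon$, small enough that $g_\pm=g\pm\epsilon\psi$ also have negative derivatives. Both functions

$$f^\pm(p)=\tfrac1n\big(g_\pm(p_1),\dots,g_\pm(p_n)\big)$$

are standard. Their equal mixture has revenue $\bar R(p)=\frac1n\sum_ip_ig(p_i)\le1/8$.

*Perturbations.* Let $p^0=(1/2,\dots,1/2)$, and let $\zeta$ be smooth and supported near $p^0$. Add $\zeta(p)/p_1$ to the first coordinate of $f^\pm$. This adds $\zeta$ to the revenue.

If $\|\zeta\|_{C^2}$ is below a small constant, the perturbed functions are standard with a common $\kappa$. Indeed, each has the form $(\mathrm{id}+e)\circ f^\pm$, where $e$ is $C^2$-small and supported in the interior of the image. The image is therefore unchanged, and the inverse and $r$ change little in $C^2$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to 1 on $[-1,1]^n$ and supported in $[-2,2]^n$. The function

$$\zeta_0(p)=\chi\big((p-p^0)/w\big)\big(1/8-\bar R(p)\big)$$

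has $C^2$ norm $O(w^2)$. Fix a small constant $w$. Then $\bar R+\zeta_0\le1/8$, with equality on a cube of side $2w$.

Divide this cube into $k^n$ equal subcubes. Instance $j$ uses $\zeta_0$ plus a smooth bump of height $\delta=c/k^2$ supported in subcube $j$. A small constant $c$ keeps the perturbation admissible. In each period the adversary chooses the sign $\pm$ by an independent fair coin.

Let $N_j$ count the offers in subcube $j$, and use the instance with no bump as the reference. The average divergence is $O(T\delta^2/k^n)=O(c^2)$, and the average reference count is at most $T/k^n$. For small $c$ and large $T$, Lemma 4 gives an instance with expected regret at least $\delta T/2=\Omega(T^{(n+2)/(n+4)})$. □

For $n=1$, these curves decrease from 1 to 0, have two-sided Lipschitz bounds, and have $-r''$ bounded above and away from zero. So imposing the shape conditions of Chen and Wang (2022) on every customer gives the rate $T^{3/5}$ in general.

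### 6.2. Concave Running Revenue

We now replace smoothness and curvature by concavity of $S_t$. For the upper bound, we run Algorithm 1 on parallel lines. On each line, cells shrink toward the ends of the live range, as in a Whitney decomposition.

**Theorem 4.** *Suppose every $S_t$ is uniformly within an unknown $C$ of a concave function $G_t$. There is a policy for which, with probability at least $1-1/T$,*

$$\mathfrak R_T=O\big(T^{n/(n+1)}\log^{7/2}T+C\log T\big).$$

**Proof.** Use the grid of Section 4.2, now with $N=2^H$ the smallest power of two that is at least $T^{1/(n+1)}$. The initial cells are the $N^{n-1}$ grid lines parallel to the last axis. Set $h=H+1$, $\theta=1/(200h)$ and $K_0=5HN^{n-1}/\theta$.

On a given line, let $x^-$ and $x^+$ be a thread's extreme live points. The thread halves blocks until each live block $[z,z']$, represented by $z$, satisfies

$$z'-z\le\theta D,\qquad D=\min\{z-x^-,\,x^+-z\}.$$

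Consider a live block of $2^k$ points, and put $w=2^k/N$. Its parent violated this rule for a range containing $[x^-,x^+]$. Hence $z-x^-<3w/\theta$ or $x^+-z<2w/\theta$. This leaves at most $5/\theta$ blocks of each size on each line, so no thread is ever shut down.

Suppose periods $1,\dots,t-1$ are flat and $u\ge u^*$. By Proposition 1(2), $G_t(x^\pm)\ge\max_{\mathcal X}G_t-2u$. By concavity, the same holds for all candidates between $x^-$ and $x^+$. In particular, $|G_t(z\pm D)-G_t(z)|\le2u$.

Comparing secant slopes gives $|G_t(x)-G_t(z)|\le2\theta u=u/(100h)$ throughout the block. Thus (2) holds, and every period is flat.

Finally, for any $p$ the cube $(1-1/N)p+[0,1/N]^n$ contains a candidate. On this cube, concavity gives $G_T\ge G_T(p)-3T/N$. Therefore $\mathfrak R_T\le2u_0+40hC+2C+3T/N$, with $K=O(N^{n-1}\log^3T)$. □

For two or more products, a polynomial loss over $\sqrt T$ is unavoidable. In the first half of the horizon, our adversary makes revenue flat on a convex set with many facets, and hides a low peak behind one facet. In the second half it reveals that facet. By then the seller can no longer sample the hidden peak, and the peak's concavity lets the adversary add a narrow spike to the current revenue.

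**Theorem 5.** *Let $n\ge2$, $\mathcal P=[1/2,1]^n$ and*

$$\gamma=\frac{n(n+1)}{n^2+4n-1}>\frac12 .$$

*For large $T$, every policy has expected regret $\Omega(T^\gamma)$ on some fixed demand sequence for which every $S_t$ is concave. Each $f_t$ can be taken to be decreasing in every price and Lipschitz with a constant depending only on $n$.*

**Proof.** Identify $\mathcal P$ affinely with the set of points $(x,z)\in[0,1]^{n-1}\times[-n,0]$. All functions $F$ below are bounded and Lipschitz, with constants depending only on $n$.

Given $F$, let the customer buy a uniformly chosen product with probability $(1/4+c_1F)/(\frac1n\sum_ip_i)$. For a small constant $c_1$, this probability lies in $[1/8,3/4]$ and decreases in every price. The expected revenue is $1/4+c_1F$.

*Construction.* Put $w=T^{-\gamma/(n+1)}$, $s=3w^2/8$ and $\delta=cT^{\gamma-1}$, where $c$ is a small constant. Since $w^2/\delta\to\infty$, we may assume $\delta\le w^2/80$.

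Choose $k_1\asymp w^{-(n-1)}$ disjoint balls $B_j$ in $[0,1]^{n-1}$, with centers $a_j$ and radius $w$. Define

$$\varphi(x)=-\|x\|^2,\qquad l_j(x)=\varphi(x)+\|x-a_j\|^2-w^2 .$$

The function $l_j$ is affine, and it lies below $\varphi$ exactly on $B_j$.

Within $w/2$ of $a_j$, choose $k_2\asymp(w^2/\delta)^{n-1}$ points $a_{ji}$ whose closed balls $B_{ji}$ of radius $8\delta/w$ are disjoint. For instance $(j,i)$, let

$$\tau_0(x)=s+2\delta-\tfrac w4\|x-a_{ji}\|,\qquad \tau=\min\{\tau_0,(\tau_0+s)/2\},\qquad \xi=z-l_j(x).$$

The function $\tau$ is concave, has maximum $s+\delta$, and exceeds $s$ only on $B_{ji}$. The first $\lceil T/2\rceil$ periods use $F^1$, and the remaining $T'=\lfloor T/2\rfloor$ periods use $F^2$, where

$$F^1=\min\Big\{0,\ \varphi-z,\ \min_{j'\ne j}(l_{j'}-z),\ \tau-\xi\Big\},\qquad F^2=\min\{\xi,\max\{\tau,s\}\}.$$

*Running revenue is concave.* It suffices to show that $F^1+\alpha F^2$ is locally concave for $\alpha\in[0,1]$. Near a point with $x\notin B_{ji}$, both $F^1$ and $F^2=\min\{\xi,s\}$ are concave.

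On $B_{ji}$ we have $\|x-a_j\|\le0.6w$. So on a neighborhood of $B_{ji}$, we have $l_j+\tau<\varphi\le l_{j'}$ for all $j'\neq j$. There $F^1=\min\{0,\tau-\xi\}$. Separating the cases $\xi\le\tau$ and $\xi>\tau$ gives

$$F^1+\alpha F^2=\min\big\{\alpha\xi,\ \ \tau-(1-\alpha)\xi,\ \ \tau+\alpha\max\{\tau,s\}-\xi\big\}.$$

All three entries are concave, because

$$\tau+\alpha\max\{\tau,s\}=(1-\alpha)\tau+\alpha(\tau_0+s).$$

*The best price.* The point with $x=a_{ji}$ and $\xi=s+\delta$ lies in the box and maximizes both $F^1$ and $F^2$. Every period therefore contributes nonnegative expected regret. Each second-half offer with $x\notin B_{ji}$ contributes at least $c_1\delta$.

*Information.* Define the reference functions

$$F^0=\min\{0,\ \varphi-z,\ \min_{j'}(l_{j'}-z)\},\qquad F_j^2=\min\{\xi,s\}.$$

We have $\tau(x)\ge\frac w4(w-\|x-a_j\|)$. Hence $l_j+\tau\ge\varphi$ outside $B_j$, and $0\le\tau\le w^2$ on $B_j$. It follows that

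$$(F^1-F^0)^2\le w^2|F^0|\,\mathbf 1\{x\in B_j\},\qquad (F^2-F_j^2)^2\le\delta^2\,\mathbf 1\{x\in B_{ji}\}. \tag{7}$$

Using $F^0$ in all periods is itself an admissible instance, and $\max F^0=0$. If the policy has expected regret at least $c_1\delta T$ on it, we are done. Otherwise, the expected sum of $|F^0|$ over its first-half offers on that instance is at most $\delta T$.

As the reference for $(j,i)$, use $F^0$ followed by $F_j^2$. This law does not depend on $i$, and its first half does not depend on $j$. By (7), the divergence averaged over $(j,i)$ is

$$O\Big(\frac{w^2\delta T}{k_1}+\frac{\delta^2T}{k_2}\Big)=O\Big(w^{n+1}\delta T+\frac{\delta^{n+1}T}{w^{2(n-1)}}\Big)=O(c+c^{n+1}).$$

Let $N_{ji}$ count the second-half offers with $x\in B_{ji}$. Its average reference expectation is at most $T'/k_2$. For small $c$, Lemma 4 gives an instance with expected regret at least $c_1\delta T'/2=\Omega(T^\gamma)$. □

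## 7. Conclusion

For any fixed number of products and no inventory constraints, $\widetilde O(\sqrt T)$ regret against an adversary is attainable when the standard assumptions hold for running demand. It is not attainable in general when they hold only period by period. The same policy makes network revenue management robust to an unknown number of outliers.

Two questions remain open. First, Theorems 4 and 5 show that the exponent under plain running concavity is $1-\Theta(1/n)$, but they do not determine it for $n\ge2$. For two products it lies between $6/11$ and $2/3$. Second, we do not establish polynomial dependence on $n$ in Theorem 2.

## Proofs of Statements

### EC.1. Proof of Lemma 2

We use at most $5KT^2$ events, each failing with probability at most $e^{-L}=1/(8KT^3)$. A union bound then proves the lemma.

*Part 1.* Put $\ell_t=1-\tilde y_t\in[0,1]$. Given the past and $I_t=i$, its mean is $\bar\ell_{t,i}=1-R_t(z_{t,i})/2$. The inequality $a/(1+a)\le\ln(1+a)$ gives

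$$\eta\hat\ell_{t,i}\le\ln\Big(1+\frac{\eta\ell_t\mathbf 1\{I_t=i\}}{\pi_t(i)}\Big),$$

so $\mathbb E_te^{\eta\hat\ell_{t,i}}\le e^{\eta\bar\ell_{t,i}}$. By Markov's inequality, each slot and interval satisfies

$$\sum_t(\hat\ell_{t,i}-\bar\ell_{t,i})\le L/\eta \tag{8}$$

except with probability $e^{-L}$.

Next, $\sum_j\pi_t(j)\hat\ell_{t,j}=\ell_t-\eta\sum_j\hat\ell_{t,j}$ and $\sum_j\pi_t(j)\hat\ell_{t,j}^2\le\sum_j\hat\ell_{t,j}$. Using $e^{-a}\le1-a+a^2/2$ for $a\ge0$, we obtain

$$-\ln\Gamma_t\ge\eta\ell_t-\tfrac32\eta^2\sum_j\hat\ell_{t,j}.$$

The update also gives

$$\ln\pi_{t+1}(i)\ge\ln\pi_t(i)-\eta\hat\ell_{t,i}-\ln\Gamma_t-2/T .$$

Sum over an interval, and use $1/(KT)\le\pi_t(i)\le1$, $\ln(KT)+2\le L$ and (8). This yields

$$\sum_t(\ell_t-\bar\ell_{t,i})\le\frac{2L}\eta+\frac32\eta K\Big(T+\frac L\eta\Big)\le5\sqrt{KTL},$$

where $KL\le T$ follows from $u_0\le T$.

By the Azuma-Hoeffding inequality, $\sum_t(2\tilde y_t-v_t)\le\sqrt{2TL}$ on each interval, except with probability $e^{-L}$. Therefore

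$$\sum_t\big(R_t(z_{t,i})-v_t\big)\le12\sqrt{KTL}\le\frac{u_0}{20h}.$$

*Part 2.* Fix a slot, a starting period and an ending period. Condition on the past at the start, and consider the cell created in that slot then, if there is one. Stop its increments when it ceases to be live.

A centered score increment has absolute value at most $2/q_Q\le2u/\beta$ and conditional variance at most $2/q_Q$. The total conditional variance is thus at most

$$\frac{2u^2}\beta\sum_{a=1}^T\frac1{u+a}\le\frac{2u^2L}\beta .$$

By the inequality of Freedman (1975), a martingale with increments bounded by $B$ and total conditional variance at most $V$ exceeds $\sqrt{2VL}+2BL/3$ with probability at most $e^{-L}$. Applied to both signs, it bounds the error by

$$\frac{2uL}{\sqrt\beta}+\frac{4uL}{3\beta}\le\frac{4uL}{\sqrt\beta}=\frac u{20h}.$$

*Part 3.* Apply the Azuma-Hoeffding inequality at each $t$, and use $\sqrt{TL/2}\le u_0/4$. □
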